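# Asymptotic Linearity and the Limits of the Recession Criterion in Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cambini and Carosi proved that, on an asymptotically-linear set $D\subseteq\mathbb R^m$, a lower semicontinuous function $f$ which is nondecreasing along the kernel of its recession function $f^D_\infty$ has a minimum point if and only if $f^D_\infty\ge0$. We ask how far the assumption on $D$ can be relaxed.

For closed sets with $D+D_\infty=D$, and so for all closed convex sets, the answer is complete. The criterion is valid exactly when $D_\infty$ is polyhedral, $D$ agrees outside tubes around the extreme rays of $D_\infty$ with $K+D_\infty$ for some compact $K\subseteq D$, and no asymptote of $D$ is parallel to one of these rays.

For arbitrary closed sets we weaken the assumption, and we prove that for $m\ge3$ no valid weakening is a Borel condition. Every Borel class containing the asymptotically-linear sets contains a set on which the squared distance from some line has no minimum. This obstruction is absent for $m\le2$.

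**Key words.** existence of optimal solutions – recession function – asymptotically-linear sets – asymptotes – coanalytic sets

**AMS 2020 Math. Subj. Class.** 90C30, 52A20, 03E15

## 1. Introduction

Existence theorems for noncoercive problems usually combine a condition on the objective function with a condition on the feasible region. A standard condition of the second kind is the asymptotic linearity of Auslender [1] (see also [2]). Under it, Cambini and Carosi [5] obtained a particularly simple criterion: if $f$ does not decrease along the directions where its recession function over $D$ vanishes, then the sign of that function decides whether a minimum point exists.

Later work has followed two lines. The first gives more general existence conditions for a given problem (Penot [12], Ozdaglar and Tseng [11], Bertsekas and Tseng [3], Rele and Nedić [13]). The second studies attainment for a narrow class of objectives. For instance, Martínez-Legaz, Noll and Sosa [9], building on Klee [8], show that convex quadratic functions attain their finite infima on a convex set exactly when the set has no flat asymptote, and Nguyen [10] treats linear objectives on convex epigraphs. To our knowledge, the regions on which the criterion of [5] is valid have not been determined, even among convex sets. We call these regions admissible.

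We first give a sufficient condition for admissibility which is strictly weaker than asymptotic linearity. We then characterize admissibility for closed sets with $D+D_\infty=D$. This class contains the closed convex sets, and also the possibly nonconvex input sets with free disposal that arise in cost minimization. The room for improvement turns out to be confined to finitely many tubes. It does contain new convex sets from dimension three on, and it disappears when a free variable is added to the problem.

For arbitrary closed sets we do not obtain a characterization, and we prove a lower bound instead. In dimension at least three, no Borel class lies between the asymptotically-linear sets and the admissible ones. It follows that the asymptotically-linear subsets of $\mathbb R^3$ cannot all be generated by finitely many linear operations, unions and intersections from a Borel family of asymptotically-linear sets. Finally, we show that in the plane asymptotic linearity is itself a Borel condition.

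## 2. Preliminaries

Let $X=\mathbb R^m$, with the Euclidean norm and closed unit ball $B$. We consider the problem

$$P_D:\quad \min\{f(x):x\in D\},$$

where $D$ is nonempty and closed and $f:X\to\mathbb R\cup\{+\infty\}$ is proper. Its set of minimum points is $S_D$.

A sequence $\{x_n\}$ *escapes along* the unit vector $y$ if $\|x_n\|\to+\infty$ and $x_n/\|x_n\|\to y$. In this case $\langle x_n,y\rangle\to+\infty$, so for every $\rho>0$

$$\|x_n-\rho y\|<\|x_n\|\quad\text{for large }n.\tag{1}$$

The asymptotic cone $C_\infty$ of any set $C$ consists of $0$ and the positive multiples of the vectors along which some sequence in $C$ escapes. It is closed. For a unit vector $y\in D_\infty$, the recession function of [5] is

$$f^D_\infty(y)=\inf\Big\{\liminf_n \frac{f(x_n)}{\|x_n\|}:\ \{x_n\}\subset D\text{ escapes along }y\Big\},$$

and it is extended by positive homogeneity. About the origin we only need that $f_\infty^D(0)=0$ when $f$ is lower semicontinuous and $f^D_\infty\ge0$ on unit vectors [5, Theorem 4]. Moreover $\operatorname{epi}f^X_\infty=(\operatorname{epi}f)_\infty$ [5, Theorem 1]. We put $\ker(f^D_\infty)=\{y\in D_\infty:f_\infty^D(y)=0\}$. The function $f$ is *nondecreasing along* $y$ if $f(x)\le f(x+ty)$ for all $x\in X$ and $t\ge0$.

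A closed set $D$ is *linear at* the unit vector $y$ if, for every $\rho>0$ and every $\{x_n\}\subset D$ escaping along $y$, we have $x_n-\rho y\in D$ for large $n$. It is *asymptotically-linear* if it is linear at every unit vector. We allow the empty set in this definition.

**Proposition 1 (Cambini and Carosi [5, Corollary 4]).** *Let $D\neq\emptyset$ be asymptotically-linear. Let $f$ be proper, lower semicontinuous and nondecreasing along every $y\in\ker(f^D_\infty)$. Then $S_D\ne\emptyset$ if and only if $f^D_\infty\ge0$ on $D_\infty$.*

The "only if" part holds on every closed set, which leads to the following definition.

**Definition 1.** *A nonempty closed set $D$ is admissible if $S_D\neq\emptyset$ for every proper lower semicontinuous $f$ which satisfies $f_\infty^D\ge0$ and is nondecreasing along every $y\in\ker(f^D_\infty)$.*

The next lemma collects facts that are essentially known [1–3]. We include the proof for convenience.

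**Lemma 1.**

*i) Compact sets and complements of open convex sets are asymptotically-linear.*

*ii) Asymptotic linearity is preserved by finite unions and intersections and by linear preimages and images, hence also by products and sums.*

*In particular, $K+M$ is asymptotically-linear if $K$ is compact and $M$ is a polyhedral cone.*

*Proof.* i) The compact case is vacuous. Let $O$ be open and convex, and let $\{x_n\}\subset X\setminus O$ escape along $y$. If $x_n-\rho y\in O$ infinitely often, then $y\in O_\infty$. Hence $O+\rho y\subseteq O$, which is a contradiction.

ii) Unions and intersections follow from the definition. Let $A$ be linear and $D$ asymptotically-linear. If $\{x_n\}\subset A^{-1}(D)$ escapes along $y$, then either $Ay=0$ or $\{Ax_n\}$ escapes along $Ay/\|Ay\|$. This settles preimages.

For $z\in A(D)$, let $x(z)$ be a point of least norm in $D\cap A^{-1}(z)$. There is $c>0$ with $\|x(z)\|\le c(1+\|z\|)$. Otherwise some sequence $\{x(z_n)\}$ would escape along a vector $d$ with $Ad=0$, and by (1) the points $x(z_n)-d$ would eventually be shorter preimages in $D$. Hence $A(D)$ is closed.

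Suppose that $\{z_n\}\subset A(D)$ escapes along $y$ and that $z_n-\rho y\notin A(D)$ for all $n$. A subsequence of $\{x(z_n)\}$ escapes along some $d$, and $Ad=\lambda y$ with $\lambda\ge1/c$. Along it, $x(z_n)-(\rho/\lambda)d\in D$ eventually. Applying $A$ gives a contradiction. ∎

We write $\pi_y$ for the orthogonal projection onto $y^\perp$. An *asymptote* of $D$ is a line which misses $D$ and has distance zero from it. Thus $D$ has an asymptote parallel to $y$ exactly when $\pi_y(D)$ is not closed.

**Lemma 2.** *If $\ell$ is an asymptote of $D$, then the convex quadratic function $f=\operatorname{dist}(\cdot,\ell)^2$ shows that $D$ is not admissible.*

*Proof.* Let $y$ be the direction of $\ell$. The function $f$ is nonnegative and constant along $y$, and $f^D_\infty(z)=+\infty$ for $z\in D_\infty\setminus\mathbb Ry$. Its infimum over $D$ is zero and is not attained. ∎

**Remark 1.** In [5], Proposition 1 is derived from a more general result, Corollary 3. There monotonicity is replaced by the following condition: for each feasible sequence with strictly decreasing values escaping along $y\in\ker(f^D_\infty)$, there is $\rho>0$ with $f(x_n-\rho y)\le f(x_n)$ for large $n$.

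In that result the assumption on $D$ cannot be relaxed at all. Indeed, let $\{x_n\}\subset D$ escape along $y$, with $x_n-\rho y\notin D$ and $\|x_{n+1}\|>\|x_n\|+2\rho$. Put $f(x_n)=f(x_n-\rho y)=1/n$, and $f(x)=1+\|x\|^2$ elsewhere. This function is positive and lower semicontinuous. It satisfies the condition, since an escaping feasible sequence with bounded values eventually consists of points $x_n$. Yet $S_D=\emptyset$. As we shall see, Proposition 1 behaves differently.

## 3. Admissible regions

We begin with a sufficient condition that applies to arbitrary closed sets. Alternative a) and the use of least-norm points come from the retraction argument of [3]. Alternatives b) and c) exploit monotonicity over long distances.

**Theorem 1.** *Let $D$ be nonempty and closed. Suppose that every sequence $\{x_n\}\subset D$ escaping along some $y$ satisfies at least one of the following conditions:*

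*a) there is $\rho>0$ such that $x_n-\rho y\in D$ for infinitely many $n$;*

*b) $\{\pi_yx_n\}$ has a cluster point in $\pi_y(D)$;*

*c) $-y\notin(X\setminus D)_\infty$.*

*Then $D$ is admissible.*

*Proof.* Let $f$ be as in Definition 1 and let $\mu=\inf_Df$. If $\mu=+\infty$, then $S_D=D$. Otherwise take reals $\mu_n>\mu$ decreasing to $\mu$, and let $x_n$ have least norm in $\{x\in D:f(x)\le\mu_n\}$. Any cluster point of $\{x_n\}$ lies in $S_D$, so after passing to a subsequence we may assume that $\{x_n\}$ escapes along some $y$. Since $f(x_n)\le\mu_1$, we have $y\in\ker(f^D_\infty)$. Monotonicity and (1) then exclude a).

Suppose that b) holds, so that $\pi_yx_n\to\pi_yz$ along a subsequence, with $z\in D$. Along it the points $z_n=x_n-\langle x_n-z,y\rangle y$ converge to $z$, and $f(z_n)\le f(x_n)$ for large $n$. Hence $z\in S_D$. This proves the theorem when c) is not needed. In particular, $X$ is admissible.

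Suppose that c) holds, and put $N=(X\setminus D)_\infty$. For every $x\in X$ we have $x-ty\in D$ for large $t$. Since $f(x_1-ty)\le\mu_1$ for $t\ge0$, we get $-y\in\ker(f_\infty^D)$. Thus $f$ is constant on each line parallel to $y$, and each such line meets $D$. It is therefore enough to find a minimum point of $f$ on $X$.

Given $z\in X$, choose $t$ so large that $z'=z-ty\notin N$. Then

$$f^X_\infty(z)=f^X_\infty(z')=f^D_\infty(z')\ge0.$$

The first equality holds because $\operatorname{epi}f$ is invariant under translations by $\mathbb R(y,0)$. The second holds because every sequence escaping along $z'/\|z'\|$ lies eventually in $D$. If the common value is zero, then $f$ is nondecreasing along $z'$, and hence along $z$. The admissibility of $X$ completes the proof. ∎

**Example 1.** Every nonempty closed set whose complement lies in a translate of a pointed closed convex cone is admissible, however irregular its boundary. Indeed, if $y\notin(X\setminus D)_\infty$ then a) holds, and otherwise c) holds. An instance is $D=\{(u,t):t\le|u|+\sqrt{|u|}\}\subset\mathbb R^2$, where the sequence $(n,n+\sqrt n)$ satisfies neither a) nor b).

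We now turn to a class of regions for which admissibility can be decided completely.

**Definition 2.** *A nonempty closed set $D$ is recessive if $D+D_\infty=D$. For a unit vector $y\in D_\infty$, a point $x\in D$ is $y$-minimal if $x-ty\notin D$ for all $t>0$. A $y$-minimal sequence is a sequence of $y$-minimal points which escapes along $y$.*

Nonempty closed convex sets are recessive. So are nonempty closed sets $D\subseteq\mathbb R^m_+$ with $D+\mathbb R^m_+=D$.

Let $D$ be recessive and put $M=D_\infty$. The closed cone $M$ is convex, because $x+t(v+w)\in D$ for $x\in D$, $v,w\in M$ and $t\geq0$. Let $E$ be the set of unit generators of its extreme rays. Thus a unit vector $y\in M$ belongs to $E$ if $y=a+b$ with $a,b\in M$ forces $a,b\in\mathbb R_+y$. If $M$ contains a line, then $E=\emptyset$.

Let $y\in M$ be a unit vector. If $-y\in M$, there are no $y$-minimal points. If $-y\notin M$, the sets

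$$D(y,c)=\{x\in D:\|\pi_yx\|\le c,\ \langle x,y\rangle\le c\}\tag{2}$$

are compact, since an escaping sequence in one of them would have direction $-y$. In this case, for each $p\in\pi_y(D)$ there is a real number $h_y(p)$ such that

$$D\cap(p+\mathbb Ry)=\{p+ty:t\ge h_y(p)\}.$$

Suppose that $\{x_n\}\subset D$ escapes along $y$ and that $x_n-\rho y\notin D$ for all $n$. Then $-y\notin M$, and the $y$-minimal point of $x_n+\mathbb Ry$ is within distance $\rho$ of $x_n$. We obtain a $y$-minimal sequence with the same projections as $\{x_n\}$. In particular, a recessive set is asymptotically-linear if and only if it has no $y$-minimal sequence for any $y$.

**Theorem 2.** *Let $D$ be recessive, with $M$ and $E$ as above. The following properties are equivalent:*

*i) $D$ is admissible;*

*ii) $S_D\ne\emptyset$ for every nonnegative $f\in C^\infty(X)$ which is nondecreasing along every $y\in\ker(f^D_\infty)$;*

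*iii) for every unit vector $y\in M$ and every $y$-minimal sequence $\{x_n\}$, the sequence $\{\pi_yx_n\}$ has a cluster point in $\pi_y(D)$;*

*iv) $M$ is polyhedral, no asymptote of $D$ is parallel to a vector of $E$, and there are a compact set $K\subseteq D$ and $r\ge0$ such that*

$$K+M\ \subseteq\ D\ \subseteq\ (K+M)\cup\bigcup_{y\in E}(rB+\mathbb R_+y).\tag{3}$$

*Proof.* i) ⇒ ii) A nonnegative function has a nonnegative recession function.

ii) ⇒ iii) Let $\{x_n\}$ be a $y$-minimal sequence violating iii), and write $x_n=p_n+t_ny$ with $p_n=\pi_yx_n$. If $\{p_n\}$ has a cluster point $p$, then $p+\mathbb Ry$ is an asymptote, and the function of Lemma 2 contradicts ii). We may therefore assume, after passing to a subsequence, that $\|p_{n+1}\|>\|p_n\|+3$.

For fixed $n$, the sets

$$\{x\in D:\|\pi_yx-p_n\|\le\delta,\ \langle x,y\rangle\le t_n+1\}$$

are compact. As $\delta\downarrow0$ they decrease to the segment $[x_n,x_n+y]$. Choose $\delta=\delta_n\in(0,1]$ so that the set lies in $x_n+2B$.

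Let $\varphi:\mathbb R\to[0,1]$ be a nonincreasing $C^\infty$ function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,+\infty)$. Put $\varepsilon_n=1/(n(1+\|p_n\|^2))$ and

$$f(x)=(1+\|\pi_yx\|^2)\Big[1-\sum_n(1-\varepsilon_n)\,\varphi\Big(\frac{\|\pi_yx-p_n\|^2}{\delta_n^2}\Big)\,\varphi(\langle x,y\rangle-t_n)\Big].$$

Near any point at most one term of the sum is nonzero. Hence $f$ is smooth, positive and nondecreasing along $y$. Since $f(x_n)=1/n$, we have $S_D=\emptyset$.

On $D\setminus\bigcup_n(x_n+2B)$ we have $f(x)=1+\|\pi_yx\|^2$. A feasible sequence escaping along $z\ne y$ eventually avoids these balls, and $z\neq-y$ because $-y\notin M$. Thus $f_\infty^D(z)=+\infty$. It follows that $\ker(f^D_\infty)\subseteq\mathbb R_+y$, so $f$ contradicts ii).

iii) ⇒ i) If a feasible sequence escaping along $y$ violates a) of Theorem 1, then a tail of it has the same projections as a $y$-minimal sequence. Hence it satisfies b).

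iv) ⇒ iii) By Lemma 1, a $y$-minimal sequence has only finitely many terms in $K+M$. So infinitely many terms lie in a single tube $rB+\mathbb R_+y'$ with $y'\in E$, and then $y'=y$. The projections of these terms are bounded, and $\pi_y(D)$ is closed.

iii) ⇒ iv) Applying iii) to subsequences shows that every $y$-minimal sequence has bounded projections. We proceed in five steps.

*Step 1: $\pi_y(D)$ is closed for $y\in E$.* Let $p_n\in\pi_y(D)$ tend to $p$. If a subsequence of $\{h_y(p_n)\}$ is bounded above, then $p\in\pi_y(D)$ by the compactness of the sets (2). Otherwise $\{p_n+h_y(p_n)y\}$ is a $y$-minimal sequence, and iii) gives the same conclusion.

*Step 2: $y$-minimal sequences exist only for $y\in E$.* Let $\{x_n\}$ be such a sequence and suppose that $y\notin E$. Since $-y\notin M$, we can write $y=a+b$ with $a,b\in M$ and $\pi_ya\neq0$. Put $s_n=\sqrt{\|x_n\|}$, and let

$$x_n'=x_n+s_na-\tau_ny,\qquad\tau_n\ge0,$$

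be the $y$-minimal point on the line through $x_n+s_na$. The point $x'_n+s_nb=x_n-(\tau_n-s_n)y$ lies in $D$, so $\tau_n\le s_n$. Therefore $\{x'_n\}$ is also a $y$-minimal sequence. But $\pi_yx'_n-\pi_yx_n=s_n\pi_ya$ is unbounded, which is a contradiction.

*Step 3: for each unit vector $y\in M$ with $-y\notin M$ there is $c_y\ge1$ such that*

$$h_y(p)\le c_y\|p\|\quad\text{whenever }p\in\pi_y(D),\ \|p\|\ge c_y.\tag{4}$$

Otherwise there are $p_n$ with $\|p_n\|\ge n$ and $h_y(p_n)>n\|p_n\|$. They give a $y$-minimal sequence with unbounded projections.

*Step 4: $M$ is polyhedral.* We pass from a local property to polyhedrality, in the spirit of Klee [7]. Put $L=M\cap(-M)$ and $M'=M\cap L^\perp$, so that $M=M'+L$ and $M'$ is pointed. Let $y,z\in M'$ with $\|y\|=1$, and put $u=\pi_yz$. We claim that

$$u+c_y\|u\|y\in M'.$$

This is clear if $u=0$. Otherwise fix $x_0\in D$ and let $p_k=\pi_y(x_0+kz)$. By (4), $p_k+c_y\|p_k\|y\in D$ for large $k$. Dividing by $k$ and passing to the limit proves the claim, since $u,y\in L^\perp$.

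If $M'$ had infinitely many extreme rays, there would be unit generators $y_k\to y\in M'$ with $y_k\ne y$. With $u_k=\pi_yy_k$ we have

$$y_k=(u_k+c_y\|u_k\|y)+(\langle y_k,y\rangle-c_y\|u_k\|)\,y.$$

The last coefficient tends to $1$, which contradicts the extremality of $y_k$ for large $k$. A nonzero pointed closed convex cone is generated by its extreme rays [14, §18]. Hence $M'$ and $M$ are polyhedral.

*Step 5: the decomposition.* Let

$$P=\{x\in D\cap L^\perp:(x-M')\cap D=\{x\}\}.$$

For $x\in D\cap L^\perp$ the set $(x-M')\cap D$ is compact, because $(-M')\cap M=\{0\}$. Minimizing on it a linear form which is positive on $M'\setminus\{0\}$ gives a point of $P$. Since $D=(D\cap L^\perp)+L$, we get $D=P+M$.

A sequence in $P$ escaping along $y$ has $y\in M'$, so it is a $y$-minimal sequence. Hence $y\in E$ by Step 2, and the sequence stays at bounded distance from $\mathbb R_+y$. If $E=\emptyset$, then $P$ is bounded and we take $K=\operatorname{cl}P$. Otherwise $M$ is pointed, $E$ is finite, and for some $r\ge c:=\max_{y\in E}c_y$ we have

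$$P\subseteq\bigcup_{y\in E}(rB+\mathbb R_+y).$$

Put $K=\bigcup_{y\in E}D(y,cr)$. Write $x\in D$ as $x'+v$ with $x'\in P$ and $v\in M$, and choose $y\in E$ with $\|\pi_yx'\|\le r$.

If $\|\pi_yx\|\le r$, then $x$ lies in $rB+\mathbb R_+y$ or in $K$, according to the sign of $\langle x,y\rangle$. If $\|\pi_yx\|>r$, there is $\lambda\in[0,1)$ such that $p=\pi_y(x'+\lambda v)$ has norm $r$. By (4), the point $z=p+h_y(p)y$ lies in $K$, and

$$x\in z+\mathbb R_+y+(1-\lambda)v\subseteq K+M.$$

This proves (3). ∎

The next corollary lists situations in which Proposition 1 cannot be improved.

**Corollary 1.** *For a recessive set $D$ the following properties are equivalent:*

*i) $D$ is asymptotically-linear;*

*ii) $D\times\mathbb R$ is admissible;*

*iii) $D$ is the sum of a compact set and a polyhedral cone.*

*They are also equivalent to the admissibility of $D$ if $D_\infty$ contains a line, or if $D$ is a convex cone, or if $D$ is convex and $m\le2$.*

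*Proof.* Lemma 1 and Proposition 1 give iii) ⇒ i) ⇒ ii). The set $D\times\mathbb R$ is recessive and its asymptotic cone contains a line. If it is admissible, (3) holds for it with no tubes, and projecting onto $X$ gives iii).

Now let $D$ be admissible. In the first two cases, Theorem 2 gives iii) directly. In the third case, the projections of a $y$-minimal sequence would lie in a compact subinterval of the closed interval $\pi_y(D)$, by Steps 1 and 2. The finite convex function $h_y$ is bounded above on such an interval, so no $y$-minimal sequence exists. ∎

The following examples show that the tubes in (3) cannot be omitted, and that (3) does not follow from the other conditions in iv).

**Example 2.**

i) Adapting a discontinuous convex function from [14, §10], let

$$D=\{(a,b,t)\in\mathbb R^3:\ b^4\le a\le1,\ t\ge0,\ b^2\le at\}.$$

This closed convex set lies in a tube around $D_\infty=\mathbb R_+e_3$, and its projection $\{(a,b):b^4\le a\le1\}$ is closed. Hence it is admissible. The points $(n^{-4},n^{-1},n^2)$ form an $e_3$-minimal sequence. So $D$ is not asymptotically-linear, and no retraction of this sequence along $e_3$ is feasible, whatever the step sizes.

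ii) The set $\{(u,t):t\ge u^2\}$ has a polyhedral asymptotic cone and no asymptote. Convex quadratic functions attain their finite infima on it [9]. It violates (3), so it is not admissible.

## 4. Nonexistence of Borel relaxations

The condition of Theorem 1, like asymptotic linearity, has to be tested on all escaping sequences. One may hope for a weaker sufficient condition that needs only countably many tests. We show that for $m\ge3$ there is none.

Let $CL(X)$ be the compact metrizable space of closed subsets of $X$ with Painlevé–Kuratowski convergence. Its *Borel* classes are those built by countable conjunctions, disjunctions and negations from the tests "$D$ meets a given open ball". *Analytic* sets are the images of Borel subsets of Polish spaces under Borel maps, and *coanalytic* sets are their complements.

For finite sequences of positive integers, $s\prec t$ means that $s$ is a proper initial segment of $t$, and $s^\frown j$ is $s$ followed by $j$. A *tree* is a nonempty set of such sequences which is closed under initial segments. Trees form a compact metrizable space under pointwise convergence. A tree is *well-founded* if it has no infinite branch.

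We use the classical fact that the well-founded trees form a complete coanalytic set, and in particular a set which is not analytic [6, §§27, 32]. Reduction from trees is a standard method [6, §33]. The reduction needed here is the following.

**Theorem 3.** *There is a continuous map $T\mapsto D_T$ from trees to closed subsets of $\mathbb R^3$ such that:*

*i) if $T$ is well-founded, then $D_T$ is asymptotically-linear;*

*ii) otherwise $D_T$ has an asymptote.*

*There is also a continuous map with these two properties whose values are closed cones in $\mathbb R^4$.*

*Proof.* Write $x=(\xi,\eta,\zeta)$, and put

$$g(x)=\zeta-\eta^2/\xi\quad(\xi>0),\qquad w(\theta)=(1,\theta,\theta^2).$$

The cone $\Omega=\{\xi>0,\ g>0\}$ is open and convex. By Lemma 1, the set $D_0=\{\xi\ge1\}\setminus\Omega$ is asymptotically-linear. We attach to $D_0$ one polytope for each nonempty node of the tree.

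Fix a bijection $\nu$ from the nonempty finite sequences onto the positive integers. Put $\theta_\emptyset=0$ and $\varepsilon_\emptyset=1$. For $t=s^\frown j$ define

$$\delta_t=2^{-j}\varepsilon_s,\qquad\theta_t=\theta_s+\delta_t,\qquad R_t=\frac{\nu(t)}{\delta_t^2},\qquad\varepsilon_t=\frac{\delta_t^2}{\nu(t)^2}.$$

By induction, $\varepsilon_t\le\delta_t\le1/2$. So the intervals $I_t=[\theta_t,\theta_t+\varepsilon_t]$ satisfy

$$I_{s^\frown j}\subseteq[\theta_s,\ \theta_s+2^{1-j}\varepsilon_s]\subseteq I_s\subseteq[0,1].\tag{5}$$

Also, $\theta_t-\theta_s\ge\delta_t$ whenever $s\prec t$. Define

$$a_t=R_tw(\theta_t)+\Big(1-\frac1{\nu(t)}\Big)e_3,$$

$$Q_t=\Big\{a_t-\sum_{s\prec t}\lambda_sw(\theta_s):\lambda_s\ge0\Big\}\cap\{\xi\ge1\},\qquad D_T=D_0\cup\bigcup_{\emptyset\ne t\in T}Q_t.$$

Each $Q_t$ is a compact polytope containing $a_t$.

*Estimates.* The linear form $l_\theta(x)=\zeta-2\theta\eta+\theta^2\xi$ satisfies $l_\theta(w(\sigma))=(\theta-\sigma)^2$. For $\xi>0$ it also satisfies

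$$l_\theta(x)=g(x)+\xi(\theta-\eta/\xi)^2\ge g(x).$$

Let $x\in Q_t$ have coefficients $\lambda_s$ with sum $\Lambda$. Then

$$g(x)\le l_{\theta_t}(x)\le1-\frac1{\nu(t)}-\Lambda\delta_t^2.$$

In particular, $g<1$ on $D_T$. If $x\in Q_t\setminus D_0$, then $g(x)>0$, so $\Lambda<\delta_t^{-2}=R_t/\nu(t)$. Using $\xi=R_t-\Lambda$ and $\|w(\theta_s)\|\le\sqrt3$, we obtain

$$\xi>\nu(t)-1,\qquad\Big\|\frac x{R_t}-w(\theta_t)\Big\|\le\frac3{\nu(t)}\qquad(x\in Q_t\setminus D_0).\tag{6}$$

Thus only the finitely many nodes with $\nu(t)\le k$ affect $D_T\cap\{\xi\le k\}$. Hence $D_T$ is closed and depends continuously on $T$.

i) Let $T$ be well-founded. Suppose that $\{x_n\}\subset D_T$ escapes along $y$ and that $x_n-\rho y\notin D_T$ for all $n$. Each of the asymptotically-linear pieces $D_0$ and $Q_t$ of $D_T$ contains only finitely many terms. So we may assume that $x_n\in Q_{t_n}\setminus D_0$, with distinct $t_n\in T$.

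Call a node $s$ *heavy* if $s\prec t_n$ for infinitely many $n$. The root is heavy. As $T$ is well-founded, some heavy node $s$ has no heavy immediate successor. Along a subsequence, $t_n$ therefore begins with $s^\frown j_n$, where $j_n\to+\infty$.

By (5), $\theta_{t_n}\to\theta_s$. Since $\nu(t_n)\to+\infty$, (6) shows that $y$ is a positive multiple of $w(\theta_s)$. But $s\prec t_n$, so subtracting $\rho y$ from $x_n$ merely increases the coefficient $\lambda_s$. The first coordinate of $x_n$ tends to $+\infty$, so $x_n-\rho y\in Q_{t_n}$ for large $n$. This is a contradiction.

ii) Let $t_1\prec t_2\prec\cdots$ be nonempty nodes of $T$, and choose $\theta\in\bigcap_kI_{t_k}$. The line $\ell=e_3+\mathbb Rw(\theta)$ misses $D_T$, because $g=1$ on $\ell\cap\{\xi\ge1\}$. The map $w$ is $3$-Lipschitz on $[0,1]$, so

$$\operatorname{dist}(a_{t_k},\ell)\le3R_{t_k}\varepsilon_{t_k}+\frac1{\nu(t_k)}=\frac4{\nu(t_k)}\to0.$$

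Hence $\ell$ is an asymptote.

*Cones.* In $\mathbb R^3\times\mathbb R$ put

$$\hat D_0=\{(x,\tau):\xi\ge\tau\ge0,\ x\notin\Omega\},\qquad\hat Q_t=\mathbb R_+(Q_t\times\{1\}),$$

and let $\hat D_T$ be the union of $\hat D_0$ and the $\hat Q_t$ with $\emptyset\ne t\in T$. Each piece is an asymptotically-linear cone.

A point of $\hat Q_t\setminus\hat D_0$ has the form $\tau(x,1)$ with $\tau>0$ and $x\in Q_t\setminus D_0$. By (6), its unit direction is within $8/\nu(t)$ of that of $(w(\theta_t),0)\in\hat D_0$. Hence $\hat D_T$ is closed and depends continuously on $T$. Its section at $\tau=1$ is $D_T$, which gives ii).

For i), the argument above reduces a violating sequence to points $\tau_n(x_n,1)$, with $x_n\in Q_{t_n}\setminus D_0$, which escape along the direction of $(w(\theta_s),0)$ for some $s\prec t_n$. The first coordinates $\xi_n$ of $x_n$ satisfy $\xi_n\to+\infty$ and $\tau_n\xi_n\to+\infty$. So for every $\rho>0$ we eventually have $\xi_n-\rho/\tau_n\ge1$, and then

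$$\tau_n(x_n,1)-\rho\,(w(\theta_s),0)\in\hat Q_{t_n}.$$

This is again a contradiction. ∎

**Corollary 2.** *Let $\mathcal C\subseteq CL(\mathbb R^m)$ be an analytic class, for instance a Borel class. Suppose that one of the following conditions holds:*

*i) $m\ge3$ and $\mathcal C$ contains all nonempty asymptotically-linear sets;*

*ii) $m\ge4$ and $\mathcal C$ contains all nonempty asymptotically-linear cones.*

*Then $\mathcal C$ contains a set with an asymptote, on which the criterion of Proposition 1 fails for a convex quadratic function. Moreover, for $m\ge3$ the asymptotically-linear sets form a complete coanalytic class.*

*Proof.* Embed the sets of Theorem 3 linearly in $\mathbb R^m$. The trees whose image lies in $\mathcal C$ form an analytic set containing all well-founded trees. This set must also contain a tree which is not well-founded, and Lemma 2 applies.

Failure of asymptotic linearity is witnessed by a triple $(y,\rho,\{x_n\})$ subject to Borel conditions, so the class of asymptotically-linear sets is coanalytic. These sets have no asymptotes, by Lemma 1. Hence Theorem 3 reduces the well-founded trees to this class. ∎

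**Remark 2.**

i) The objective in Corollary 2 is constant along its kernel directions. The obstruction therefore persists if monotonicity in Proposition 1 is strengthened to constancy, or if $f$ is required to be convex or polynomial.

ii) All the sets $D_T$ lie between the two asymptotically-linear sets $D_0$ and $D_0+e_3$. In particular, they have the same asymptotic cone.

By Corollary 1, recessive asymptotically-linear sets have a representation of Minkowski–Weyl type. The next result excludes any comparable representation in general. It applies, for example, to the compact sets together with the complements of open convex sets. These generate all the asymptotically polyhedral sets of [1].

**Corollary 3.** *For each $k$, let $\mathcal G_k\subseteq CL(\mathbb R^k)$ be an analytic class of asymptotically-linear sets. Then some asymptotically-linear subset of $\mathbb R^3$ cannot be obtained from members of the classes $\mathcal G_k$ by finitely many unions, intersections, sums, products, linear images and linear preimages.*

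*Proof.* Sums and products reduce to the other operations. The sets $F\cup G$, $F\cap G$, $A^{-1}(F)$ and $\operatorname{cl}A(F)$ are Borel functions of the closed sets $F,G$ and the matrix $A$. Indeed, in each case the data for which the result meets a given open set form the projection of a $\sigma$-compact set.

There are countably many ways of composing these operations, so the subsets of $\mathbb R^3$ obtained form an analytic class. By Lemma 1 the closures are superfluous and all these sets are asymptotically-linear. By Corollary 2 they do not exhaust the asymptotically-linear sets. ∎

It remains to show that dimension three is the threshold. For a unit vector $y$ put

$$U_k(y)=\{x:\langle x,y\rangle>k(1+\|\pi_yx\|)\}.$$

A sequence escapes along $y$ exactly when it lies eventually in each $U_k(y)$. The next lemma uses a Baire category argument familiar from the uniform convergence theorem for slowly varying functions [4].

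**Lemma 3.** *A closed set $D$ is linear at $y$ if and only if for every $j\ge1$ there is $k$ such that $x-\rho y\in D$ for all $x\in D\cap U_k(y)$ and all $\rho\in[1/j,j]$.*

*Proof.* ⇐) This is immediate.

⇒) The sets $F_k=\{\rho>0:(D\cap U_k(y))-\rho y\subseteq D\}$ increase with $k$, are closed in $(0,+\infty)$, and cover it. Fix $\rho_0>0$. By Baire's theorem, some $F_k$ contains an open interval $J\subset(0,\rho_0)$. Choose $\alpha>0$ with $\rho_0\in\alpha+J$.

For large $k'$ we have $\alpha\in F_{k'}$ and $U_{k'}(y)-\alpha y\subseteq U_k(y)$. Hence $\alpha+J\subseteq F_{k'}$. So the interiors of the sets $F_k$ cover $(0,+\infty)$, and the compactness of $[1/j,j]$ gives the result. ∎

**Theorem 4.** *For $m\le2$, the asymptotically-linear sets form a Borel class in $CL(\mathbb R^m)$.*

*Proof.* For fixed $j$ and $k$, the pairs $(D,y)$ violating the condition in Lemma 3 form the projection of a $\sigma$-compact set. Hence the relation "$D$ is linear at $y$" is Borel. This settles $m=1$, so let $m=2$.

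Let $Z(D)$ be the compact set of unit vectors in $D_\infty\cap(X\setminus D)_\infty$. The set $D$ is automatically linear at every $y\notin Z(D)$. The relation $y\in Z(D)$ is Borel, since it says that each $U_k(y)$ meets both $D$ and its complement.

We claim that $Z(D)$ is finite when $D$ is asymptotically-linear. Every $t\ge1$ is a sum of numbers in $[1,2]$, and $U_k(y)+\mathbb R_+y\subseteq U_k(y)$. So Lemma 3 gives, for each unit vector $y$, a set $U(y)=U_{k(y)}(y)$ such that

$$z\in U(y),\quad t\ge1,\quad z+ty\in D\quad\Longrightarrow\quad z\in D.\tag{7}$$

Suppose that $Z(D)$ is infinite. In suitable orthonormal coordinates it contains directions of positive slope accumulating at $e_1$. Choose two of their slopes with $0<\theta'<\theta<1/k(e_1)$, and let $y\in Z(D)$ be the direction of $(1,\theta)$. There are $(a_n,b_n)\in D$ with $b_n\to+\infty$ and $a_n/b_n\to1/\theta'$.

Let $z\in U(y)$. For large $n$, the halfline $z+\mathbb R_+y$ contains a point $z_n=(a_n',b_n)$, and $a_n'/b_n\to1/\theta$. Eventually $z_n\in U(e_1)$, $a_n-a'_n\ge1$ and $\|z_n-z\|\ge1$. Applying (7) to $e_1$ gives $z_n\in D$, and applying it to $y$ gives $z\in D$. Thus $U(y)\subseteq D$, which contradicts $y\in Z(D)$. The claim is proved.

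By the Arsenin–Kunugui theorem [6, Theorem 18.18], a Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel projection. Applying it to $q$-tuples of distinct points of $Z(D)$, for every $q$, shows that the class $\mathcal Z=\{D:Z(D)\text{ is finite}\}$ is Borel. The Borel set

$$\{(D,y):D\in\mathcal Z,\ D\text{ is not linear at }y\}$$

has finite sections, so its projection is Borel as well. By the claim, removing this projection from $\mathcal Z$ leaves exactly the asymptotically-linear sets. ∎

## References

1. A. Auslender, "Existence of optimal solutions and duality results under weak conditions", *Math. Program.*, Vol. 88, pp. 45–59, 2000.
2. A. Auslender and M. Teboulle, *Asymptotic Cones and Functions in Optimization and Variational Inequalities*, Springer, New York, 2003.
3. D. P. Bertsekas and P. Tseng, "Set intersection theorems and existence of optimal solutions", *Math. Program.*, Vol. 110, pp. 287–314, 2007.
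4. N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.
5. R. Cambini and L. Carosi, "Coercivity concepts and recession functions in constrained problems", Report n. 185, Dipartimento di Statistica e Matematica Applicata all'Economia, Università di Pisa, 2000.
6. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.
7. V. Klee, "Some characterizations of convex polyhedra", *Acta Math.*, Vol. 102, pp. 79–107, 1959.
8. V. Klee, "Asymptotes and projections of convex sets", *Math. Scand.*, Vol. 8, pp. 356–362, 1960.
9. J. E. Martínez-Legaz, D. Noll and W. Sosa, "Non-polyhedral extensions of the Frank-and-Wolfe theorem", arXiv:1805.03451, 2018.
10. V. Nguyen, "Attainment boundaries and escape rates in asymptotically conic optimization", arXiv:2608.10341, 2026.
11. A. E. Ozdaglar and P. Tseng, "Existence of global minima for constrained optimization", *J. Optim. Theory Appl.*, Vol. 128, pp. 523–546, 2006.
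12. J.-P. Penot, "Noncoercive problems and asymptotic conditions", *Asymptot. Anal.*, Vol. 49, pp. 205–215, 2006.
13. R. Rele and A. Nedić, "On existence of solutions to non-convex minimization problems", preprint, 2024.
14. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
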